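# A short proof of the stability criterion for the data-driven extreme value distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandbichler and Hell showed that bandwidth optimisation for the Data-Driven Extreme Value Distribution (DDEVD), with $m$ blocks of size $n$ and extreme value index $\gamma>-1/2$, is asymptotically stable precisely when $m<C\,n^{1+\gamma/2}$. We derive this law from two elementary lemmas, one proved by completing a square and the other by integrating by parts. The argument treats the three extreme-value domains together and gives the constant and the slowly varying correction explicitly. As in the original work, the law concerns a Hessian computed under a normal approximation. We also show that without this approximation the stable range of $m$ stays bounded.

**Keywords:** Extreme value theory, Kernel smoothing, Bandwidth selection, Regular variation

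---

Block maxima are scarce, while the observations they are taken from are plentiful. The metastatistical approach [3] therefore estimates the base distribution and raises it to the power of the block size. Moriyama [4] analysed such powers of a kernel distribution estimator when the exponent is small relative to the sample size. The DDEVD of Sandbichler and Hell [1] takes the exponent equal to the block size and averages over blocks.

Its bandwidths minimise a quadratic approximation of the Mean Integrated Squared Error (MISE). The main theorem of [1] (the asymptotic stability criterion, SI Section S3) determines when this quadratic form is positive definite. The proof is outlined in [1] and deferred to Appendix C of a companion report [2], which takes about seven pages and builds on the coefficient calculations of Appendix A. It approximates the bias and variance coefficients through auxiliary functions and evaluates their integrals with Watson's lemma. We know of no other proof.

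Here we give a direct argument. From [1, 2] we keep the reduction to a ratio of two integrals and the substitution $t=1-F_X(y)$. We replace the evaluation of the integrals, which is where the work lies. The tools are classical: the heat equation for normal moments, a Gaussian change of measure and Potter's bound. The whole proof, including the derivation of the coefficients, is in Sections S1 and S2 of the Supplementary Information (SI).

## Results

### The stability boundary and its constant

For $m\ge2$, the Hessian $\mathbf Q$ is positive definite exactly when

$$D=2m\int b_0b_2\,dy+\int V_2\,dy>0,$$

where $b_r$ and $V_r$ are the coefficients of $h^r$ in the bias and variance of one block (Methods). Write the base density as $t^{1+\gamma}\ell(t)$, with $\ell$ slowly varying. Theorem S2.4 shows that for large $n$ we have $D>0$ if and only if $m<m_n^*$, where

$$m_n^*\sim C\,n^{1+\gamma/2}\,\frac{\ell(n^{-1/2})}{\ell(n^{-1})}. \tag{1}$$

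In terms of the kernel moments $\kappa=\int u^2\,dK$ and $\nu=\int u\,d(K^2)$,

$$C=\frac{4\nu^2\,\Gamma(1+\gamma/2)}{3^{1+\gamma/2}\,\Gamma(2+\gamma)\left[2\kappa\bigl(1-(2/3)^{1+\gamma}\bigr)-\nu^2\bigl(1-(2/3)^{2+\gamma}\bigr)\right]}. \tag{2}$$

The proof in [1] takes the density asymptotically proportional to $t^{1+\gamma}$. The last factor in (1) then tends to one, and we recover the criterion of [1] for all $\gamma>-1/2$.

The same factor supplies the Gumbel corrections that [1] leaves unspecified. With a Gaussian kernel and $\gamma=0$ we have $C=12/(6\pi-5)\approx0.87$. The factor equals $1$ for exponential data and tends to $1/\sqrt2$ for normal data. For log-normal data it is unbounded, so it cannot be dropped in general.

### Two scales in the tail

The bias involves the $n$-th moment of a normal variable with mean $1-t$ and variance $t(1-t)/n$. This moment behaves like $e^{-nt/2}$ and selects the scale $t\approx1/n$. The variance also involves the $2n$-th moment. There the linear term in the exponent cancels, leaving $e^{-3nt^2}$ and the scale $t\approx n^{-1/2}$. The two scales give integrals of order $n^{-\gamma}$ and $n^{1-\gamma/2}$, and their ratio is the stability boundary.

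## Discussion

The proof is short because the normal moments are never expanded. One identity gives both their limits and bounds valid for all $t\in[0,1]$, so there are no remainders to track. One limit lemma then evaluates every integral, with no assumption on the asymptotics of the derivative of the density.

Two points concern scope. First, [1] prints large-$n$ formulae for only some coefficients and refers to the appendices of [2] for the rest. We could consult the main text and table of contents of [2], but not its appendices. We therefore derive all coefficients from the prescription stated in [1], and do not claim that (2) equals the constant in [2]. Section S3 checks that the law also holds with the closed forms that [1] prints.

Second, the normal approximation in that prescription is essential. The true number of exceedances at $t\approx1/n$ is asymptotically Poisson, and the true $2n$-th moment has no second scale. Section S4 proves that with exact moments $D<0$ once $m$ exceeds a constant independent of $n$. The criterion thus describes the optimisation problem posed in [1], and does not extend to the exact error of the estimator.

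## Methods

### The DDEVD estimator

Let $X_{ij}$, for $i\le m$ and $j\le n$, be i.i.d. with distribution function $F=F_X$. The DDEVD estimates $F^n$ by

$$\frac1m\sum_{i=1}^m F_{i,h_i}(y)^n,\qquad F_{i,h}(y)=\frac1n\sum_{j=1}^nK\Bigl(\frac{y-X_{ij}}{h}\Bigr).$$

As in [1], $K$ is the distribution function of a symmetric density with finite second moment.

### The base distribution

Integrals in $y$ run over $I=(y_0,y^*)$, where $y^*\le\infty$ is the right endpoint of $F$. They are improper where necessary. The choice $y_0=F^{-1}(q)$ gives the quantile-restricted MISE of [1], and $y_0=-\infty$ is also allowed. We assume that $F$ is twice continuously differentiable on $I$ and that $f=F'$ has a finite limit at $y_0$.

Put $t=1-F(y)$ and $\tau=1-F(y_0)$. Since $f$ vanishes wherever $F$ is constant, $f$ is a function of $t$. The tail condition is

$$f(y)=\phi(t)=t^{p}\ell(t),\qquad p=1+\gamma>\tfrac12, \tag{3}$$

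where $\ell$ is positive near $0$ and $\ell(zt)/\ell(t)\to1$ as $t\downarrow0$, for every $z>0$. This is Parzen's density-quantile description of a tail with index $\gamma$ [5]. It includes the power-law tails used in [1]. Note that $\phi$ is bounded on $(0,\tau)$.

### Bias and variance coefficients

In [1, SI Section S2], powers of $F_{i,h}(y)$ are expanded binomially about the mean, and the central moments are replaced by their normal approximations. Summing the binomial expansion again, this amounts to replacing $F_{i,h}(y)$ by a normal variable $W_h$ with the same mean and variance. The coefficients are thus defined by

$$\begin{aligned}
\mathbb E W_h^n-F^n&=b_0+b_1h+b_2h^2+o(h^2),\\
\operatorname{Var}(W_h^n)&=V_0+V_1h+V_2h^2+o(h^2),
\end{aligned} \tag{4}$$

as $h\downarrow0$ with $n$ and $y$ fixed. The form $\mathbf h^T\mathbf Q\mathbf h$ is the integral over $I$ of the quadratic part of $(\sum_i\mathrm{Bias}_i)^2+\sum_i\mathrm{Var}_i$.

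---

# Supplementary Information

Throughout, $n$ is large, and $M,\delta$ denote positive constants independent of $n$ and $t$.

## S1 Coefficient Formulae

Let $U$ have distribution function $K$, so that $K(U)$ is uniform on $[0,1]$. Then $\kappa=\mathbb EU^2$ and $\nu=\mathbb E[U(2K(U)-1)]$. Symmetry and the Cauchy–Schwarz inequality give

$$2\,\mathbb E[U^2K(U)]=\kappa,\qquad \nu>0,\qquad \nu^2\le\kappa/3. \tag{5}$$

For a polynomial $P$ and $Z=K((y-X_{11})/h)$, Fubini's theorem gives $\mathbb EP(Z)=P(0)+\mathbb E[P'(K(U))F(y-hU)]$. Since $F$ is bounded and $\kappa<\infty$, we may Taylor expand under the expectation:

$$\mathbb EP(Z)=tP(0)+FP(1)-hf\,\mathbb E[UP'(K(U))]+\tfrac12h^2f'\,\mathbb E[U^2P'(K(U))]+o(h^2). \tag{6}$$

Taking $P(x)=x$ and $P(x)=x^2$, the mean $\mu$ and variance $v$ of $W_h$ satisfy, up to $o(h^2)$,

$$\mu=1-t+\tfrac12\kappa f'h^2,\qquad nv=t(1-t)-\nu fh+\kappa f'\,(t-\tfrac12)h^2.$$

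Let $W\sim\mathcal N(1-t,\,t(1-t)/n)$, and define

$$G_N(t)=\mathbb EW^N,\qquad H_{N,j}=\frac{N!}{(N-j)!\,n^j}\,G_{N-j},\qquad R_N=H_{N,1}+(t-\tfrac12)H_{N,2}.$$

The $N$-th normal moment is a polynomial in $(\mu,v)$ that satisfies the heat equation $\partial_v=\frac12\partial_\mu^2$. Its $j$-th derivative in $\mu$ at $h=0$ is $n^jH_{N,j}$. By the chain rule,

$$\mathbb EW_h^N=G_N-\frac\nu2\,nfH_{N,2}\,h+a_Nh^2+o(h^2),\qquad a_N=\frac\kappa2\,nf'R_N+\frac{\nu^2}8\,n^2f^2H_{N,4}. \tag{7}$$

Hence

$$b_0=G_n-F^n,\qquad b_1=-\frac\nu2\,nfH_{n,2},\qquad b_2=a_n,\qquad V_2=a_{2n}-2G_nb_2-b_1^2. \tag{8}$$

The same rule gives the derivative in $t$:

$$H_{N,j}'=-n\bigl[H_{N,j+1}+(t-\tfrac12)H_{N,j+2}\bigr]. \tag{9}$$

## S2 Stability of the Bandwidth Optimisation

### S2.1 Positive definiteness criterion

**Lemma S2.1** ([1])**.** *For $m\ge2$, $\mathbf Q$ is positive definite exactly when $D>0$.*

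*Proof.* By (4), $\mathbf h^T\mathbf Q\mathbf h=(\sum_i h_i)^2\int_I b_1^2\,dy+D\sum_i h_i^2$. The first term is non-negative and vanishes when $\sum_i h_i=0$. ∎

### S2.2 Asymptotic analysis of $D$

**Lemma S2.2** (Normal moments)**.** *Fix $j\ge0$. For $0\le t\le1$,*

$$|H_{n,j}|+\tfrac1n|H_{n,j}'|\le Me^{-nt/2},\qquad |H_{2n,j}|+\tfrac1n|H_{2n,j}'|\le Me^{-nt^2}.$$

*For each $z>0$, as $n\to\infty$,*

$$H_{n,j}(z/n)\to e^{-z/2},\qquad H_{2n,j}(z/\sqrt n)\to2^je^{-3z^2}.$$

*Proof.* Write $x^N=e^{N(x^2-1)/2}\chi(x)^N$, where $\chi(x)=xe^{(1-x^2)/2}$. Then $|\chi|\le1$ on $\mathbb R$, and $\log\chi(x)\sim-(x-1)^2$ as $x\to1$. For $\lambda=N/n\le2$ put

$$d=1-\lambda t(1-t)\in[\tfrac12,1],\qquad \Delta=d-(1-t)^2=t^2+(2-\lambda)t(1-t).$$

Absorbing $e^{Nx^2/2}$ into the density of $W$ by completing the square gives

$$G_N=d^{-1/2}\,e^{-N\Delta/(2d)}\;\mathbb E\bigl[\chi(\widetilde W)^N\bigr],\qquad \widetilde W\sim\mathcal N\Bigl(\frac{1-t}d,\frac{t(1-t)}{nd}\Bigr). \tag{10}$$

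Thus $|G_N|\le\sqrt2\,e^{-N\Delta/2}$. We always have $\Delta\ge t^2$, and $\Delta\ge t$ if $\lambda\le1$. Together with (9), this proves the bounds.

For the limits, note that $\widetilde W-1$ has mean $t(\lambda(1-t)-1)/d$ and variance at most $2t/n$.

- If $N=n-j$ and $t=z/n$, then $N\Delta/2\to z/2$, and $\sqrt n(\widetilde W-1)\to0$ in probability.
- If $N=2n-j$ and $t=z/\sqrt n$, then $N\Delta/2\to z^2$, and $\sqrt n(\widetilde W-1)\to z$ in probability.

In both cases $d\to1$. By bounded convergence, the expectation in (10) tends to $1$ in the first case and to $e^{-2z^2}$ in the second. ∎

We use two standard consequences of (3) [6, Proposition 1.3.6 and Theorem 1.5.6]. For every $\varepsilon>0$ there is $t_0>0$ such that, for $0<t,zt\le t_0$,

$$t^{\varepsilon}\le\ell(t)\le t^{-\varepsilon},\qquad \phi(zt)/\phi(t)\le2\max(z^{p-\varepsilon},z^{p+\varepsilon}). \tag{11}$$

The second inequality is Potter's bound.

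**Lemma S2.3** (Rescaling)**.** *Let $s=s_n\to\infty$. Let $u_n\in C^1(0,s\tau]$ and $w_n\in C(0,s\tau]$ converge pointwise to $u$ and $w$, with*

$$|u_n(z)|/z+|u_n'(z)|+|w_n(z)|\le Mz^{-3/2}e^{-\delta z}.$$

*Then*

$$\frac1{s\,\phi(1/s)}\int_I\bigl[sf'\,u_n(st)+s^2f^2\,w_n(st)\bigr]dy\;\longrightarrow\;\int_0^\infty\bigl[z^pw(z)-pz^{p-1}u(z)\bigr]dz.$$

The bound holds in particular if $u_n$, $u_n'$ and $w_n$ are uniformly $O(e^{-z/2})$.

*Proof.* Fix $0<\varepsilon<p-\frac12$. Integrate the first term by parts and substitute $z=st$, so that $dz=-sf\,dy$. The boundary term at $y^*$ vanishes, because $t^{-1/2}\phi(t)\to0$. The one at $y_0$ is exponentially small in $s$. The left side therefore equals

$$\int_0^{s\tau}\frac{\phi(z/s)}{\phi(1/s)}\,\bigl[u_n'(z)+w_n(z)\bigr]dz+o(1).$$

The ratio tends to $z^p$ and is at most $M(z^{p-\varepsilon}+z^{p+\varepsilon})$. For $z\le st_0$ this is (11). For $z>st_0$ it holds because $\phi$ is bounded and $1/\phi(1/s)\le s^{p+\varepsilon}\le(z/t_0)^{p+\varepsilon}$.

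By dominated convergence, replacing the ratio by $z^p$ changes the integral by $o(1)$. Integrating by parts again replaces $z^pu_n'$ by $-pz^{p-1}u_n$, with boundary terms $o(1)$. A second use of dominated convergence gives the limit. ∎

**Theorem S2.4** (Asymptotic stability criterion)**.** *Assume (3) with $\gamma>-1/2$. For all large $n$ there is a number $m_n^*$ such that $D>0$ if and only if $m<m_n^*$. It satisfies (1), and the constant $C$ in (2) is positive. In particular, if $f$ is asymptotically proportional to $t^{1+\gamma}$, then*

$$D>0\iff m<(C+o(1))\,n^{1+\gamma/2},$$

*where the $o(1)$ does not depend on $m$.*

*Proof.* In each use of Lemma S2.3 below, its hypotheses follow from Lemma S2.2 and the product rule.

*Bias.* Take $s=n$ and $t=z/n$. The function $F^n=(1-z/n)^n$ and its derivative in $z$ are bounded by $1$. Moreover $b_0\to e^{-z/2}-e^{-z}$ and $R_n\to\frac12e^{-z/2}$. By (7) and (8), $b_0b_2$ is the integrand of Lemma S2.3 with

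$$u_n=\frac\kappa2b_0R_n\to\frac\kappa4g,\qquad w_n=\frac{\nu^2}8b_0H_{n,4}\to\frac{\nu^2}8g,$$

where $g(z)=e^{-z}-e^{-3z/2}=\int_1^{3/2}ze^{-xz}\,dx$. Integrating first in $z$, we obtain

$$\frac{\int_Ib_0b_2\,dy}{n^{-\gamma}\ell(1/n)}\to-C_b,\qquad C_b=\frac{\Gamma(p+1)}8\int_1^{3/2}\frac{2\kappa px-\nu^2(p+1)}{x^{p+2}}\,dx. \tag{12}$$

Since $p>\frac12$, (5) gives $\nu^2(p+1)<3p\nu^2\le\kappa p$. Hence $C_b>0$.

*Variance.* At the same scale, Lemma S2.3 gives

$$\int_I(2G_nb_2+b_1^2)\,dy=O\bigl(n^{-\gamma}\ell(1/n)\bigr). \tag{13}$$

For the remaining term of $V_2$, take $s=\sqrt n$ and $t=z/\sqrt n$. Then $a_{2n}/n$ is the integrand of Lemma S2.3 with

$$u_n=\frac{\kappa}{2\sqrt n}R_{2n}\to0,\qquad w_n=\frac{\nu^2}8H_{2n,4}\to2\nu^2e^{-3z^2}.$$

Here $u_n'(z)=\kappa R_{2n}'(t)/(2n)=O(e^{-z^2})$, as required. Since $1-\gamma/2>-\gamma$, the term (13) is negligible by (11), and

$$\frac{\int_IV_2\,dy}{n^{1-\gamma/2}\ell(n^{-1/2})}\to C_V=2\nu^2\int_0^\infty z^pe^{-3z^2}dz>0. \tag{14}$$

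*Conclusion.* For large $n$ we have $\int_Ib_0b_2\,dy<0$. So $D>0$ exactly when

$$m<m_n^*:=-\frac{\int_IV_2\,dy}{2\int_Ib_0b_2\,dy}.$$

Equations (12) and (14) give (1) with $C=C_V/(2C_b)$. Evaluating the two elementary integrals gives (2). ∎

*Remark.* The report [2] also admits asymmetric kernels with mean zero. For these, (12) and (14) hold by the same proof, with $\kappa$ in $C_b$ replaced by $\int u^2\,d(K^2)\ge\nu^2$. The theorem follows whenever this $C_b$ is positive, which is automatic for $\gamma\ge0$.

## S3 The Closed-Form Coefficients

This section and the next are complements and are not used above. Here $\tau<1$, as for the quantile-restricted MISE.

**The auxiliary function $\rho$.** In [1, SI Section S4], the coefficients are written using

$$\rho(N,c)=(1+Nc^2)^{-1/2}\exp\frac{N^2c^2}{2(1+Nc^2)}.$$

Suppose that the $N$-th normal moment is replaced by $\widetilde G_N=\mu^N\rho(N,\sqrt v/\mu)$, which yields exactly the $b_0$ printed there. Then Theorem S2.4 holds with the same constant.

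To see this, let $N=\lambda n$ with $\lambda\in\{1,2\}$, and put $\sigma=nv$ and $x=\lambda\sigma/\mu^2$. Then

$$\widetilde G_N=(1+x)^{-1/2}e^{n\Phi},\qquad\Phi=\lambda\log\mu+\frac{\lambda x}{2(1+x)}.$$

In (7), the quantities $H_{N,j}$ for $j=1,2,4$ become $n^{-1}\partial_\mu\widetilde G_N$, $2n^{-1}\partial_\sigma\widetilde G_N$ and $4n^{-2}\partial_\sigma^2\widetilde G_N$, evaluated at $(\mu,\sigma)=(1-t,t(1-t))$. Each is $\widetilde G_N$ times a factor bounded in $C^1[0,\tau]$ uniformly in $n$. The factor equals $\lambda^j+O(t+1/n)$, because $\Phi_\mu=\lambda$ and $\Phi_\sigma=\lambda^2/2$ at $t=0$. Along the same curve:

- For $\lambda=1$, $\Phi=\log(1-t)+t/2$. This is at most $-t/2$ and equals $-t/2+O(t^2)$.
- For $\lambda=2$, $\Phi=2\log(1-t)+2t/(1+t)$. This is at most $-t^2$ and equals $-3t^2+O(t^3)$.

The conclusions of Lemma S2.2 therefore hold on $[0,\tau]$ for $j=0,1,2,4$, which is all that the theorem uses.

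**The printed $b_1$ and $b_{2a}$.** In [1], $b_{2a}$ denotes the part of $b_2$ containing $f'$. The printed formulae for $b_1$ and $b_{2a}$ are those of (7) and (8), with $H_{n,1}$ and $H_{n,2}$ replaced by

$$F^{-1}e^{-t/2}\,\widetilde G_n\qquad\text{and}\qquad\bigl(1-(Fz)^{-1/2}\bigr)\widetilde G_n,\qquad z=nt.$$

The term $(Fz)^{-1/2}$ does not arise in our derivation, but keeping it is harmless. Lemma S2.3 allows the resulting singularities at $z=0$, so (13) remains true. In the bias, $u$ becomes $\frac\kappa4(1+z^{-1/2})g$. This increases $C_b$ by the finite positive amount $\frac{\kappa p}4\int_0^\infty z^{p-3/2}g\,dz$. The law (1) thus holds with a smaller positive constant.

## S4 Stability with Exact Moments

**Proposition S4.1.** *Define the coefficients by (4) with $F_{i,h}(y)$ itself in place of $W_h$. Under the assumptions of Theorem S2.4, there is $m_0$ such that, for all large $n$, $D<0$ for every $m\ge m_0$.*

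*Proof.* Let $B_j$ be binomial with parameters $(j,t)$, let $\xi=1-K(U)$, and let $(\tilde U,\tilde\xi)$ be a copy of $(U,\xi)$. Take $B_j$, $U$ and $\tilde U$ independent. Apply (6) in each of the $n$ independent observations. The coefficients of $1$, $h$ and $h^2$ in $\mathbb EF_{i,h}^N$ are then, respectively,

$$\mathbb E\Bigl(1-\frac{B_n}n\Bigr)^N,\qquad -Nf\,\mathbb E\Bigl[U\Bigl(1-\frac{B_{n-1}+\xi}n\Bigr)^{N-1}\Bigr],$$

$$\frac N2f'\,\mathbb E\Bigl[U^2\Bigl(1-\frac{B_{n-1}+\xi}n\Bigr)^{N-1}\Bigr]+\frac{(n-1)N(N-1)}{2n}f^2\,\mathbb E\Bigl[U\tilde U\Bigl(1-\frac{B_{n-2}+\xi+\tilde\xi}n\Bigr)^{N-2}\Bigr].$$

For $N\in\{n,2n\}$, each expectation has the form $\mathbb E\psi(B_j)$ with $n-2\le j\le n$ and $|\psi(r)|\le Me^{-r/2}$. It is therefore $O(e^{-\delta nt})$. Its derivative in $t$ is $j\,\mathbb E[\psi(B_{j-1}+1)-\psi(B_{j-1})]$, which is $O(ne^{-\delta nt})$. At $t=z/n$ each expectation converges, since $B_j$ tends in law to a Poisson variable with mean $z$.

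Lemma S2.3 now applies to every term with $s=n$. In particular, $\int_IV_2\,dy=O(n\phi(1/n))$.

For the bias, put $\theta=1-e^{-1}$ and $A_r=\mathbb E[U^re^{-\xi}]$. The limits for $b_0b_2$ are $u=\frac12A_2\tilde g$ and $w=\frac12A_1^2\tilde g$, where $\tilde g(z)=e^{-2\theta z}-e^{-(1+\theta)z}$. As in (12),

$$\frac{\int_Ib_0b_2\,dy}{n\phi(1/n)}\to-\frac{\Gamma(p+1)}2\int_{2\theta}^{1+\theta}\frac{A_2px-A_1^2(p+1)}{x^{p+2}}\,dx.$$

We have $A_2\ge\kappa/e$. Since $\mathbb EU=0$ and $\xi$ is uniform,

$$|A_1|=\bigl|\mathbb E[U(e^{-\xi}-e^{-1/2})]\bigr|\le\mathbb E\bigl[|U|\,|\xi-\tfrac12|\bigr]\le\sqrt{\kappa/12}.$$

For $x\ge2\theta>1$ it follows that $A_1^2(p+1)<\kappa p/4<A_2px$, so the limit is negative. Hence $D\le n\phi(1/n)\,(M-\delta m)$ for large $n$, with $M$ and $\delta$ independent of $m$. ∎
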